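# Refutable Inductive Inference Beyond the Recursive Universe

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine that learns refutably must learn or refute every function in its universe. This universe is usually the class of recursive functions. We ask what happens when it is enlarged, and answer the question for all universes closed downward under Turing reducibility. We characterize all inclusions between the resulting learning types, for three modes of refutation and for all the criteria $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$.

For **Ex**-learning, all that matters about a universe is which recursive trees have a path in it. In particular, the $A$-recursive functions can be admitted without loss of learning power if and only if $A$ is low for isomorphism. The refutably learnable classes of predicates are all learnable by enumeration if and only if the universe contains a function of PA degree.

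**Bc**-learning depends on the universe in a strictly finer way. Here admitting the $A$-recursive functions is harmless if and only if every $\Pi^0_1$ class of binary sequences with an $A$-recursive accumulation point has a recursive one. We show that every 2-generic set has this property, and that some set which is low for isomorphism does not.

## 1. Introduction

A machine that learns refutably receives the values of an unknown function and has two ways to succeed. It may find a program for the function in the limit, or it may announce, by a special symbol $\perp$, that it will not find one. Jain, Kinber, Wiehagen and Zeugmann [10] studied three forms of this announcement:

**Ref**, where the first $\perp$ is final;

**WRef**, where the outputs have to converge to $\perp$;

**Rel**, where $\perp$ has to appear infinitely often. This amounts to reliable learning.

Such a guarantee covers only the inputs from a fixed *universe*, which in [10] is the class $\mathcal R$ of recursive functions. But a user who is unsure whether the data come from the target class may be equally unsure whether they are computable. One result of [10] shows that this matters. By Theorem 26 there, some class of predicates in **RefEx** lies outside **NUM**, that is, it cannot be learned by enumeration. The authors contrast this with a theorem of Grabowski [9], by which no such class survives if reliability is required on all total functions.

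We therefore ask *how refutable learning depends on its universe*. Which nonrecursive inputs can be refuted for free? Where between the two extremes does the richness disappear? A universe will be any nonempty set of total functions closed downward under Turing reducibility. The machines remain computable and receive no oracle.

We show that each criterion depends on exactly one feature of a universe $\mathcal U$, whatever the mode of refutation (Theorems 2 and 9).

| Criterion | What matters about $\mathcal U$ |
|---|---|
| $\mathbf{Ex}^a$, $a\in\mathbb N\cup\{*\}$ | which $\Pi^0_1$ classes have a member in $\mathcal U$ |
| $\mathbf{Bc}^a$, $a\in\mathbb N$ | for which numberings $\psi$ some $f\in\mathcal U$ properly extends all $\psi_{f[n]}$ |
| $\mathbf{Bc}^*$ | which $\Pi^0_1$ classes have a nonrecursive member in $\mathcal U$ |

The proofs give a dichotomy. When the universe is changed, either every machine remains correct as it stands, or some class is lost for all machines. We then characterize the inclusions that hold when mode, criterion and universe vary simultaneously (Theorem 10). There are continuum many different types (Corollary 3), and for **RefEx** and **WRefEx** they even differ in intrinsic complexity (Corollary 5).

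Both questions above have exact answers. Admitting the $A$-recursive functions costs nothing in **Ex**-learning just when $A$ is low for isomorphism, a notion from computable structure theory (Theorem 6). The collapse to **NUM** occurs just when the universe contains a function of PA degree (Theorem 7). For **Bc**-learning the harmless sets $A$ are characterized by accumulation points (Theorem 11). They form a class strictly between the recursive sets and the sets low for isomorphism (Corollary 15).

Learning with refutation goes back to Mukouchi and Arikawa [14], and reliable learning to Blum and Blum [1] and Minicozzi [13]. Reliability on a prescribed set of functions is an established notion, see [1, 3, 12, 18]. It is known that reliability on all total functions is strictly more demanding than reliability on $\mathcal R$. We know of no earlier classification of the universes between these two. Lowness for isomorphism is due to Franklin and Solomon [6]. We use its description by $\Pi^0_1$ classes, found by Franklin and Turetsky [7], and the corresponding description of highness by Calvert, Franklin and Turetsky [2]. Our codings by blocks taken from a tree adapt the device behind Simpson's embedding lemma [17], which is also applied in [7]. Other borrowed techniques are credited where they occur.

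Section 2 fixes the definitions. Section 3 treats **Ex**-learning, and Section 4 adds anomalies and **Bc**-learning.

## 2. Notation and Preliminaries

For recursion theory we refer to [15, 16]. Let $\varphi$ be an acceptable numbering, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection with projections $\pi_1,\pi_2$. The symbol $\subset$ denotes proper inclusion. We write $\mathcal T$, $\mathcal R$, $\mathcal R^A$ and $\mathcal R_{0,1}$ for the classes of total, recursive, total $A$-recursive, and $\{0,1\}$-valued recursive functions. Sets are identified with their characteristic functions, and partial functions with their graphs. Zero is the constant function 0.

SEG is the set of finite strings over $\mathbb N$, listed in a fixed effective order, and $\Lambda$ is the empty string. We write $f[n]$ for the initial segment of $f$ of length $n$, and $\sigma\cdot\tau$ for concatenation. Let $0\text{-ext}(\sigma)=\sigma\cdot\mathrm{Zero}$, and let *FINSUP* be the class of all these functions. For a string or function $h$, we obtain $2h$ by doubling every value.

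A *tree* is a nonempty set $T\subseteq\mathrm{SEG}$ closed under initial segments, and $[T]$ is the set of its infinite paths. A $\Pi^0_1$ *class* is a set $[T]$ with $T$ recursive. Trees may be infinitely branching. A $\Pi^0_2$ *class* is a set

$$G=\{f\in\mathcal T\mid(\forall k)(\exists n)\,Q(k,f[n])\}$$

with $Q$ recursive. The following observation is standard. We will need the map from its proof again.

**Lemma 1.** *For every $\Pi^0_2$ class $G$ there is a $\Pi^0_1$ class $G^+$ whose members have the same Turing degrees as those of $G$.*

*Proof.* For a partial function $\eta$ let $\eta^+(k)=\langle\eta(k),n\rangle$, where $n$ is least such that $\eta[n]$ is defined and $Q(k,\eta[n])$ holds. The value is undefined if $\eta(k)$ is undefined or there is no such $n$. Put $G^+=\{f^+\mid f\in G\}$. Then $f^+\equiv_T f$ for $f\in G$. Moreover, $h\in G^+$ iff for all $k$, $\pi_2(h(k))$ is the least $n$ with $Q(k,(\pi_1\circ h)[n])$. This is a $\Pi^0_1$ condition. ∎

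### 2.1. *Function Identification*

An *inductive inference machine* (IIM) is a total computable map from SEG to $\mathbb N\cup\{\perp\}$. We write $\eta=^a f$ if $\eta$ differs from $f$ at no more than $a$ arguments, and $\eta=^*f$ if it differs at finitely many. An undefined value counts as a difference.

**Definition 1** (see [4]). Let $a\in\mathbb N\cup\{*\}$, let $f\in\mathcal T$, and let $\mathbf M$ be an IIM.

(a) $f\in\mathbf{Ex}^a(\mathbf M)$ iff $\mathbf M(f[n])$ converges to a number $i$ with $\varphi_i=^af$.

(b) $f\in\mathbf{Bc}^a(\mathbf M)$ iff for almost all $n$, $\mathbf M(f[n])$ is a number $i$ with $\varphi_i=^af$.

For each of these criteria $\mathbf J$ we have $\mathbf J(\mathbf M)\subseteq\mathcal R$. We write $\mathcal C\in\mathbf J$ if $\mathcal C\subseteq\mathbf J(\mathbf M)$ for some $\mathbf M$. Such an $\mathbf M$ can be chosen never to output $\perp$. The superscript 0 is omitted. By [4],

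$$\mathbf{Ex}\subset\mathbf{Ex}^1\subset\cdots\subset\mathbf{Ex}^*\subset\mathbf{Bc}\subset\mathbf{Bc}^1\subset\cdots\subset\mathbf{Bc}^*,$$

and $\mathcal R\in\mathbf J$ iff $\mathbf J=\mathbf{Bc}^*$. The fact that $\mathcal R\in\mathbf{Bc}^*$ is due to Harrington. We order the criteria according to this chain.

**Fin** consists of the classes that can be learned with a single hypothesis. **NUM** consists of the subclasses of uniformly recursive families of total functions.

### 2.2. *Learning Refutably in a Universe*

**Definition 2.** A *universe* is a nonempty set $\mathcal U\subseteq\mathcal T$ such that $f\in\mathcal U$ and $g\le_Tf$ imply $g\in\mathcal U$.

Every universe contains $\mathcal R$. The letters $\mathcal U,\mathcal V$ always denote universes.

**Definition 3.** Let $\mathbf J$ be a criterion and let $\mathbf M$ be an IIM.

(a) $\mathbf M$ is a **RefJ**-*machine on* $\mathcal U$ iff for every $f\in\mathcal U$, either $f\in\mathbf J(\mathbf M)$ and $\mathbf M$ never outputs $\perp$ on $f$, or there is an $n$ such that $\mathbf M(f[m])=\perp$ exactly for $m\ge n$.

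(b) $\mathbf M$ is a **WRefJ**-*machine on* $\mathcal U$ iff it converges to $\perp$ on every $f\in\mathcal U\setminus\mathbf J(\mathbf M)$.

(c) $\mathbf M$ is a **RelJ**-*machine on* $\mathcal U$ iff it outputs $\perp$ infinitely often on every $f\in\mathcal U\setminus\mathbf J(\mathbf M)$.

For a mode $\mathbf I\in\{\mathbf{Ref},\mathbf{WRef},\mathbf{Rel}\}$, the type $\mathbf{IJ}_{\mathcal U}$ consists of all $\mathcal C$ such that $\mathcal C\subseteq\mathbf J(\mathbf M)$ for some **IJ**-machine $\mathbf M$ on $\mathcal U$.

The types of [10] are the types $\mathbf{IJ}_{\mathcal R}$. Enlarging the universe can only shrink a type. We order the modes by $\mathbf{Ref}<\mathbf{WRef}<\mathbf{Rel}$.

**Proposition 1.** *If $\mathbf I\le\mathbf I'$ and $\mathbf J\le\mathbf J'$, then $\mathbf{IJ}_{\mathcal U}\subseteq\mathbf I'\mathbf J'_{\mathcal U}$.*

*Proof.* Let $\mathbf M$ be an **IJ**-machine on $\mathcal U$. It is also an $\mathbf I'\mathbf J$-machine on $\mathcal U$. Choose $\mathbf M'$, never outputting $\perp$, with $\mathbf J(\mathbf M)\subseteq\mathbf J'(\mathbf M')$. Output $\perp$ when $\mathbf M$ does, and follow $\mathbf M'$ otherwise. ∎

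**Proposition 2** (cf. [1, 13]). $\mathbf{NUM}\subseteq\mathbf{RelEx}_{\mathcal T}$.

*Proof.* On input $f[n]$, find the least $i\le n$ such that the $i$th function of the given family extends $f[n]$. If $i$ exists and was also found for $f[n-1]$, output a fixed program for that function. Otherwise output $\perp$. ∎

## 3. Ex-Learning Refutably in a Universe

We begin by comparing arbitrary universes. We then turn to intrinsic complexity, and finally characterize the universes at which the extreme cases occur.

### 3.1. *Properties and Relations*

**Definition 4.** $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$ iff every $\Pi^0_1$ class that meets $\mathcal V$ also meets $\mathcal U$.

By Lemma 1, using $\Pi^0_2$ classes here gives the same relation. Our first two lemmas show when a machine can be moved unchanged from one universe to another. They are stated generally enough to serve in Section 4 as well.

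**Lemma 2 (Transfer Lemma).** *Suppose that $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$ and that the following holds.*

$(*)_{\mathbf J}$ *Every $\Pi^0_1$ class $P$ with $P\cap\mathcal R\in\mathbf J$ that has a nonrecursive member in $\mathcal V$ also has a nonrecursive member in $\mathcal U$.*

*Then, for every mode $\mathbf I$, every $\mathbf{IJ}$-machine on $\mathcal U$ is an $\mathbf{IJ}$-machine on $\mathcal V$.*

*Proof.* Let $\mathbf M$ be an **IJ**-machine on $\mathcal U$. It behaves correctly on $\mathcal R$, so consider a nonrecursive $f\in\mathcal V$. Suppose that $\mathbf M(f[n])\ne\perp$ for all $n\ge n_0$, and let

$$P=\{g\in\mathcal T\mid(\forall n\ge n_0)\,[\mathbf M(g[n])\ne\perp]\}.$$

Then $f\in P$ and $P\cap\mathcal R\subseteq P\cap\mathcal U\subseteq\mathbf J(\mathbf M)\subseteq\mathcal R$. This contradicts $(*)_{\mathbf J}$. Hence $\mathbf M$ outputs $\perp$ infinitely often on $f$, which settles the case $\mathbf I=\mathbf{Rel}$.

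Let $\mathbf I=\mathbf{Ref}$. If $\mathbf M(\sigma)=\perp$ and $\sigma\subseteq\tau$, then $\mathbf M(\tau)=\perp$, as one sees by running $\mathbf M$ on $0\text{-ext}(\tau)$. So $f$ is refuted as required.

Let $\mathbf I=\mathbf{WRef}$. The functions on which $\mathbf M$ outputs $\perp$ infinitely often and numbers infinitely often form a $\Pi^0_2$ class. It misses $\mathcal U$, and hence it misses $\mathcal V$. So $\mathbf M$ converges to $\perp$ on $f$. ∎

**Lemma 3.** *If $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$, then $(*)_{\mathbf J}$ holds for all $\mathbf J\le\mathbf{Ex}^*$.*

*Proof.* Let $P\cap\mathcal R\subseteq\mathbf{Ex}^*(\mathbf M)$, where $\mathbf M$ never outputs $\perp$, and let $f\in P\cap\mathcal V$ be nonrecursive. It suffices to find a $\Pi^0_2$ class $G$ with $f\in G\subseteq P\setminus\mathcal R$.

*Case 1.* $\mathbf M$ changes its mind infinitely often on $f$. Let $G$ consist of all $g\in P$ on which it does so.

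*Case 2.* $\mathbf M(f[n])=e$ for all $n\ge n_0$. Let $P'$ be the $\Pi^0_1$ class of all $g\in P$ with $\mathbf M(g[n])=e$ for all $n\ge n_0$. Put $G=\{g\in P'\mid\varphi_e\ne^*g\}$. Then $f\in G\subseteq P\setminus\mathcal R$. If the domain of $\varphi_e$ is coinfinite, then $G=P'$. Otherwise $G$ consists of those $g\in P'$ with $\varphi_e(x){\downarrow}\ne g(x)$ for infinitely many $x$. Either way, $G$ is $\Pi^0_2$. ∎

For the converse we need a class that defeats every machine. We diagonalize with self-describing functions, as in [10, Theorem 20]. However, the search for a refutation is confined to a given tree $T$. A machine waiting for this search to end can then be kept waiting forever only by a path of $T$.

**Definition 5.** A *schedule* for a recursive tree $T$ is a sequence of finite sets $E_t\subseteq T$, with canonical indices computable from $t$, such that for every $g\in[T]$ and every $n$, almost all $E_t$ contain an initial segment of $g$ of length at least $n$.

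For example, $E_t$ may consist of the members of $T$ among the first $t$ strings. A different schedule will be needed only in Lemma 8.

Fix $T$ and a schedule. Let $\mathbf N_0,\mathbf N_1,\dots$ be an effective list of all partial computable maps from SEG to $\mathbb N\cup\{\perp\}$. For each $e$, let $\alpha_{e,0}$ be the string with the single value $e$, and go to stage 0.

Stage $s$

1. Search for the least $t$ for which there are $\rho\in E_t$ and $\rho_0\subseteq\rho$ such that $\mathbf N_e(\alpha_{e,s}\cdot2\rho_0)$ outputs $\perp$ within $t$ steps.
2. If $t$ is found, take the first such $\rho$ and put $\alpha_{e,s+1}=\alpha_{e,s}\cdot2\rho\cdot(2t+1)$. We say that the stage *ends at time $t$ with block $\rho$*.
3. Go to stage $s+1$.

End stage $s$

Let $f_e=\bigcup_s\alpha_{e,s}$, which is partial recursive uniformly in $e$. Put

$$\mathcal C_T=\{f_e\mid f_e\text{ is total}\},\qquad S=\{\Lambda\}\cup\{\alpha_{e,s}\cdot2\tau\mid\alpha_{e,s}\text{ is defined},\ \tau\in T\}.$$

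**Lemma 4.**

(a) *$\mathcal C_T\in\mathbf{Fin}$, and $S$ is a recursive tree. Its paths are the members of $\mathcal C_T$ and the functions $\alpha_{e,s}\cdot2h$ with $h\in[T]$.*

(b) *If $\mathcal U$ contains no nonrecursive path of $T$, and $[S]\cap\mathcal R\in\mathbf J$, then $\mathcal C_T\in\mathbf{RefJ}_{\mathcal U}$.*

(c) *If $\mathcal U$ contains a nonrecursive path of $T$, then $\mathcal C_T\notin\mathbf{RelBc}^*_{\mathcal U}$.*

*Proof.* (a) A program for $f_e$ can be computed from $f_e(0)=e$. The set $S$ is a tree because all blocks lie in $T$. To decide membership in $S$, read $e$ and cut the rest of the string at its odd values. A value $2t+1$ claims that the current stage ends at time $t$ with the block just read, and this is decidable. The final piece must have the form $2\tau$ with $\tau\in T$. A path with infinitely many odd values is some $f_e$, and the remaining paths have the second form.

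(b) By (a), $[S]\cap\mathcal U=[S]\cap\mathcal R$. Follow a $\mathbf J$-learner for this class on strings in $S$, and output $\perp$ on all other strings.

(c) Let $g\in[T]\cap\mathcal U$ be nonrecursive, and suppose that $\mathbf N_e$ is a $\mathbf{RelBc}^*$-machine on $\mathcal U$. Whenever $\alpha_{e,s}$ is defined, $\alpha_{e,s}\cdot2g$ is a nonrecursive member of $\mathcal U$. So $\mathbf N_e(\alpha_{e,s}\cdot2\rho_0)=\perp$ for some $\rho_0\subseteq g$. By Definition 5, stage $s$ ends. Hence $f_e\in\mathcal C_T$. Each stage supplies a further initial segment of $f_e$ on which $\mathbf N_e$ outputs $\perp$, so $\mathbf N_e$ does not identify $f_e$. ∎

Thus the refutable learnability of a single class can express that the universe avoids a given $\Pi^0_1$ class.

**Theorem 1.** *Let $P$ be a $\Pi^0_1$ class without recursive members. There is a class $\mathcal C\in\mathbf{Fin}$ such that for every universe $\mathcal U$,*

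(1) *if $\mathcal U$ misses $P$, then $\mathcal C\in\mathbf{RefEx}_{\mathcal U}$;*

(2) *if $\mathcal U$ meets $P$, then $\mathcal C\notin\mathbf{RelBc}^*_{\mathcal U}$.*

*Proof.* Let $P=[T]$ and apply Lemma 4. Here $[S]\cap\mathcal R=\mathcal C_T\in\mathbf{Ex}$. ∎

**Theorem 2.** *For every mode $\mathbf I$, the following are equivalent.*

(1) $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$.

(2) *Every $\mathbf{IEx}$-machine on $\mathcal U$ is an $\mathbf{IEx}$-machine on $\mathcal V$.*

(3) $\mathbf{IEx}_{\mathcal U}\subseteq\mathbf{IEx}_{\mathcal V}$.

*Proof.* By Lemmas 2 and 3, (1) implies (2), and (2) clearly implies (3). If (1) fails, some $\Pi^0_1$ class meets $\mathcal V$ and misses $\mathcal U\supseteq\mathcal R$. Then (3) fails by Theorem 1 and Proposition 1. ∎

**Corollary 3.** *If $B$ is a $\Delta^0_2$ set, then $\mathbf{IEx}_{\mathcal U}\subseteq\mathbf{IEx}_{\mathcal R^B}$ iff $B\in\mathcal U$. For each mode there are exactly $2^{\aleph_0}$ types $\mathbf{IEx}_{\mathcal U}$.*

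*Proof.* If $B\in\mathcal U$, then $\mathcal R^B\subseteq\mathcal U$. For the converse, let $(B_t)$ be a recursive approximation of $B$. The formula $(\forall x,s)(\exists t>s)[B_t(x)=f(x)]$ shows that $\{B\}$ is a $\Pi^0_2$ class, and Theorem 2 applies.

Now take pairwise Turing incomparable $\Delta^0_2$ sets $A_0,A_1,\dots$. By the first assertion, the universes $\mathcal R\cup\bigcup_{i\in X}\mathcal R^{A_i}$, for $X\subseteq\mathbb N$, give distinct types. The upper bound follows from Theorem 2, since there are only countably many $\Pi^0_1$ classes. ∎

The types do not stabilize at the hyperarithmetical functions either. Apply Theorem 1 to Kleene's recursive tree that has paths but no hyperarithmetical path. The resulting class is learnable with one-shot refutation on the hyperarithmetical universe, but it is not even in $\mathbf{RelBc}^*_{\mathcal T}$.

### 3.2. *Intrinsic Complexity*

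Following [8], $\mathcal C\le_{\mathbf{Ex}}\mathcal D$ means that there are recursive operators $\Theta$ and $\Xi$ with the following property. For each $f\in\mathcal C$ we have $\Theta(f)\in\mathcal D$, and $\Xi$ maps every sequence converging to a program for $\Theta(f)$ to a sequence converging to a program for $f$. In particular, $\Theta$ is injective on $\mathcal C$.

*FINSUP* is complete for **Ex** under this reducibility [8]. By Proposition 2 it is complete for every $\mathbf{RelEx}_{\mathcal U}$. So the greatest difficulty that a reliable learner can handle does not depend on the universe. The other two modes behave differently, and this can be seen without self-describing functions.

**Theorem 4.** *If $\mathcal V\not\preceq_{\mathbf{Ex}}\mathcal U$, then $\mathbf{RefEx}_{\mathcal U}$ contains a recursively enumerable class $\mathcal C\subseteq\mathit{FINSUP}\cap\mathcal R_{0,1}$ that is not $\mathbf{Ex}$-reducible to any class in $\mathbf{WRefEx}_{\mathcal V}$.*

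*Proof.* Let $T$ be a recursive tree with a path $g\in\mathcal V$ and no path in $\mathcal U$. For a finite or infinite binary sequence $h=0^{k_0}10^{k_1}1\cdots$, let $\lambda(h)=(\pi_1(k_0),\pi_1(k_1),\dots)$, with one entry for each 1 in $h$. Put

$$\mathcal C=\{0\text{-ext}(\sigma)\mid\sigma\text{ is binary and }\lambda(\sigma)\in T\}.$$

On a binary $\sigma$ with $\lambda(\sigma)\in T$, output a canonical program for the function $0\text{-ext}(\sigma)$. On all other strings output $\perp$. An unrefuted function with infinitely many 1s computes a path of $T$, so it is not in $\mathcal U$. Hence $\mathcal C\in\mathbf{RefEx}_{\mathcal U}$.

Suppose that $\mathbf M$ is a **WRefEx**-machine on $\mathcal V$ and that a recursive operator $\Theta$ maps $\mathcal C$ injectively into $\mathbf{Ex}(\mathbf M)$. Using $g$ as an oracle, we construct binary strings $\sigma_n$ with $\lambda(\sigma_n)=g[n]$, and strings $\beta_n\subseteq\Theta(\sigma_n)$. Start with $\sigma_0=\beta_0=\Lambda$.

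Infinitely many $f\in\mathcal C$ extend $\sigma_n$ and satisfy $\lambda(f)=g[n+1]$. On their images $\mathbf M$ converges to pairwise different programs, one of which differs from $\mathbf M(\beta_n)$. Hence a search finds a binary $\sigma_{n+1}\supseteq\sigma_n$ and a $\beta_{n+1}\supset\beta_n$ with

$$\lambda(\sigma_{n+1})=g[n+1],\qquad\beta_{n+1}\subseteq\Theta(\sigma_{n+1}),\qquad\mathbf M(\beta_{n+1})\ne\mathbf M(\beta_n).$$

The function $\bigcup_n\beta_n$ is recursive in $g$, and $\mathbf M$ diverges on it. But $\mathbf M$ converges on every member of $\mathcal V$, a contradiction. ∎

Together with Theorem 2 this gives the following.

**Corollary 5.** *Let $\mathbf I\in\{\mathbf{Ref},\mathbf{WRef}\}$. Every class in $\mathbf{IEx}_{\mathcal U}$ is $\mathbf{Ex}$-reducible to a class in $\mathbf{IEx}_{\mathcal V}$ iff $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$.*

### 3.3. *Characterizations*

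A set $A$ is *low for isomorphism* if any two computable structures with an $A$-computable isomorphism have a computable one [6]. It is *high for isomorphism* if any two isomorphic computable structures have an $A$-computable isomorphism [2]. We use two known results.

- $A$ is low for isomorphism iff every $\Pi^0_1$ class with an $A$-recursive member has a recursive member [7, Theorem 4].
- $A$ is high for isomorphism iff every nonempty $\Pi^0_1$ class has an $A$-recursive member [2, Proposition 2.6].

**Theorem 6.** *For every mode $\mathbf I$ and every set $A$,*

(1) *$\mathbf{IEx}_{\mathcal R^A}=\mathbf{IEx}_{\mathcal R}$ iff $A$ is low for isomorphism;*

(2) *$\mathbf{IEx}_{\mathcal R^A}=\mathbf{IEx}_{\mathcal T}$ iff $A$ is high for isomorphism.*

*Proof.* The two conditions just quoted say that $\mathcal R^A\preceq_{\mathbf{Ex}}\mathcal R$ and that $\mathcal T\preceq_{\mathbf{Ex}}\mathcal R^A$, respectively. Apply Theorem 2. ∎

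We next locate the collapse for predicates. Let $D$ be the recursive tree of binary strings $\delta$ such that $\delta(x)\ne\varphi_x(x)$ whenever $x<|\delta|$ and $\varphi_x(x)$ converges within $|\delta|$ steps. It has paths, but no recursive one. A function has *PA degree* iff it computes a path of $D$. Every such function computes a path of every infinite recursive binary tree, see [11, 15].

For a binary $\delta$ let $\delta^\circ=0\,\delta(0)\,0\,\delta(1)\cdots0\,\delta(|\delta|-1)$. Let $\delta_n$ be the leftmost string of length $n$ in $D$, and code the number $n$ by the word $\delta_n^\circ\cdot1$. This is a prefix code. For a string or function $f$, let $\widehat f$ be the concatenation of the codes of its values, and put $\widehat{\mathcal C}=\{\widehat f\mid f\in\mathcal C\}$. Then $\widehat f\equiv_Tf$, and programs for $f$ and $\widehat f$ can be translated effectively into each other.

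For a recursive tree $T$, let $\widehat T$ consist of the initial segments of the strings $\widehat\sigma\cdot\delta^\circ$ with $\sigma\in T$ and $\delta\in D$. This is a recursive binary tree. A path that contains only finitely many complete code words ends in a copy of a path of $D$. Therefore:

$(\dagger)$ $[\widehat T]$ contains $\widehat f$ for every $f\in[T]$, and all its other members have PA degree.

**Lemma 5.**

(a) *If $\mathcal U$ contains no function of PA degree and $\mathcal C\in\mathbf{RefEx}_{\mathcal U}$, then $\widehat{\mathcal C}\in\mathbf{RefEx}_{\mathcal U}$.*

(b) *For every $\mathcal V$, if $\widehat{\mathcal C}\in\mathbf{RelEx}_{\mathcal V}$, then $\mathcal C\in\mathbf{RelEx}_{\mathcal V}$.*

*Proof.* (a) Assume $\mathcal C\neq\emptyset$, and let $\mathbf M$ witness the hypothesis. Then $T=\{\sigma\mid\mathbf M(\sigma)\ne\perp\}$ is a recursive tree. On $\tau\notin\widehat T$ output $\perp$. On $\tau\in\widehat T$, take the longest $\sigma$ with $\widehat\sigma\subseteq\tau$ and output the translation of $\mathbf M(\sigma)$. By $(\dagger)$, the unrefuted members of $\mathcal U$ are the $\widehat f$ with $f\in[T]\cap\mathcal U=\mathbf{Ex}(\mathbf M)$. All of these are identified.

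(b) Let $\mathbf M$ witness the hypothesis. On $f[n+1]$, output $\perp$ if $\mathbf M(\tau)=\perp$ for some $\tau$ with $\widehat{f[n]}\subset\tau\subseteq\widehat{f[n+1]}$. Otherwise translate $\mathbf M(\widehat{f[n+1]})$ back. If $f\in\mathcal V$, then $\widehat f\in\mathcal V$. The new machine identifies $f$ if $\mathbf M$ identifies $\widehat f$, and otherwise it outputs $\perp$ infinitely often. ∎

**Theorem 7.** *For every universe $\mathcal U$, the following are equivalent.*

(1) *$\mathcal U$ contains a function of PA degree.*

(2) $\mathbf{RelEx}_{\mathcal U}\cap2^{\mathcal R_{0,1}}\subseteq\mathbf{NUM}$.

(3) $\mathbf{RefEx}_{\mathcal U}\cap2^{\mathcal R_{0,1}}\subseteq\mathbf{NUM}$.

*Proof.* Assume (1), and let $\mathbf M$ be a **RelEx**-machine on $\mathcal U$. For a binary $\sigma$ with $\mathbf M(\sigma)=i\in\mathbb N$, let $T_\sigma$ be the tree of binary strings $\tau$ comparable with $\sigma$ such that $\mathbf M(\tau[n])=i$ whenever $|\sigma|\le n\le|\tau|$. If $T_\sigma$ is infinite, it has a path in $\mathcal U$. This path is not refuted, so it equals $\varphi_i$, and $\varphi_i$ is total.

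Compute $\xi_\sigma(x)$ by waiting until $\varphi_i(x)$ converges or $T_\sigma$ is found to be finite. Output $\varphi_i(x)$ if the former happens first, and 0 otherwise. The $\xi_\sigma$ form a uniformly recursive family of total functions. If $\mathbf M$ identifies a predicate $f$ and has converged at $\sigma\subseteq f$, then $f\in[T_\sigma]$ and $\xi_\sigma=f$. This proves (2).

Clearly (2) implies (3).

If (1) fails, then $[D]$ misses $\mathcal U$, and Theorem 1 gives a class $\mathcal C\in\mathbf{RefEx}_{\mathcal U}\setminus\mathbf{RelEx}_{\mathcal T}$. By Lemma 5, $\widehat{\mathcal C}$ lies in the same difference. By Proposition 2 it is not in **NUM**, so (3) fails. ∎

The case $\mathcal U=\mathcal T$ is Grabowski's theorem, and the case $\mathcal U=\mathcal R$ is Theorem 26 of [10]. Once a PA degree is present, reliable learning of predicates cannot shrink any further. The other two modes can.

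**Corollary 8.**

(1) *For $\mathbf I\in\{\mathbf{Ref},\mathbf{WRef}\}$, $\mathbf{IEx}_{\mathcal U}\cap2^{\mathcal R_{0,1}}\subseteq\mathbf{IEx}_{\mathcal V}$ iff $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$.*

(2) *$\mathbf{RelEx}_{\mathcal U}\cap2^{\mathcal R_{0,1}}\subseteq\mathbf{RelEx}_{\mathcal V}$ iff $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$ or $\mathcal U$ contains a function of PA degree.*

*Proof.* Part (1) follows from Theorems 2 and 4. In (2), sufficiency follows from Theorems 2 and 7 and Proposition 2. Necessity follows from Theorem 1 and Lemma 5. ∎

## 4. $\mathbf{Ex}^a$-Learning and $\mathbf{Bc}^a$-Learning Refutably in a Universe

A **Bc**-learner can fail in a way that Lemma 3 does not cover. It may keep producing new hypotheses, all of which are compatible with the input and none of which is total. The next definition isolates this behaviour in terms of numberings.

**Definition 6.** A *forecast* is a uniformly partial recursive family $\psi=(\psi_\sigma)_{\sigma\in\mathrm{SEG}}$. We put

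$$P(\psi)=\{f\in\mathcal T\mid(\forall n)[\psi_{f[n]}\subseteq f]\},\qquad Z(\psi)=\{f\in\mathcal T\mid(\forall n)[\psi_{f[n]}\subset f]\}.$$

So on the members of $Z(\psi)$ the forecast is never wrong and never complete. Note that $P(\psi)$ is a $\Pi^0_1$ class and that $P(\psi)\setminus\mathcal R\subseteq Z(\psi)\subseteq P(\psi)$.

**Definition 7.**

(a) For $\mathbf J\le\mathbf{Ex}^*$, the relation $\preceq_{\mathbf J}$ is $\preceq_{\mathbf{Ex}}$.

(b) For $\mathbf J=\mathbf{Bc}^a$ with $a\in\mathbb N$, $\mathcal V\preceq_{\mathbf J}\mathcal U$ iff every set $Z(\psi)$ that meets $\mathcal V$ also meets $\mathcal U$.

(c) $\mathcal V\preceq_{\mathbf{Bc}^*}\mathcal U$ iff every $\Pi^0_1$ class with a nonrecursive member in $\mathcal V$ has a nonrecursive member in $\mathcal U$.

Each of these relations implies $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$. For (b), observe that $[T]=Z(\psi)$ if $\psi_\sigma$ is empty for $\sigma\in T$ and is Zero otherwise. For (c), use $\mathcal R\subseteq\mathcal U$.

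**Lemma 6.** *Let $\mathcal V\preceq_{\mathbf{Bc}}\mathcal U$, let $\psi$ be a forecast, and let $G\subseteq P(\psi)$ be a $\Pi^0_2$ class. If $G\cap Z(\psi)$ meets $\mathcal V$, then it meets $\mathcal U$.*

*Proof.* With the notation of Lemma 1, let $G^+=[T]$. Put $\psi'_\tau=(\psi_{\pi_1\circ\tau})^+$ for $\tau\in T$, and $\psi'_\tau=\mathrm{Zero}$ otherwise. Then $Z(\psi')\subseteq G^+$. For $f\in G$ and $\eta\subseteq f$ we have $\eta^+\subseteq f^+$, with equality iff $\eta=f$. Hence $Z(\psi')=\{f^+\mid f\in G\cap Z(\psi)\}$. The lemma follows because $f^+\equiv_Tf$. ∎

**Lemma 7.** *If $\mathcal V\preceq_{\mathbf{Bc}}\mathcal U$, then $(*)_{\mathbf{Bc}^a}$ holds for every $a\in\mathbb N$.*

*Proof.* Let $P\cap\mathcal R\subseteq\mathbf{Bc}^a(\mathbf M)$, where $\mathbf M$ never outputs $\perp$, and let $f\in P\cap\mathcal V$ be nonrecursive. Put

$$\mathrm{err}(g,n)=\mathrm{card}(\{x\mid\varphi_{\mathbf M(g[n])}(x){\downarrow}\ne g(x)\}).$$

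The condition $\mathrm{err}(g,n)\ge k$ is $\Sigma^0_1$.

*Case 1.* $\mathrm{err}(f,n)>a$ for infinitely many $n$. The members of $P$ with this property form a $\Pi^0_2$ class without recursive members. Since $\mathcal V\preceq_{\mathbf{Ex}}\mathcal U$, it meets $\mathcal U$.

*Case 2.* Otherwise, let $j=\limsup_n\mathrm{err}(f,n)\le a$, and choose $n_0$ with $\mathrm{err}(f,n)\le j$ for all $n\ge n_0$. Let $G$ consist of all $g\in P$ such that $\mathrm{err}(g,n)\le j$ for all $n\ge n_0$ and $\mathrm{err}(g,n)\ge j$ for infinitely many $n$. This is a $\Pi^0_2$ class containing $f$.

Say that $\tau$ *settles* $n$ if $n_0\le n\le|\tau|$ and there are at least $j$ arguments $x<|\tau|$ on which $\varphi_{\mathbf M(\tau[n])}$ converges within $|\tau|$ steps to a value other than $\tau(x)$. We amalgamate (cf. [4]) the settled hypotheses. For $x<|\tau|$ let $\psi_\tau(x)=\tau(x)$. For $x\ge|\tau|$ let $\psi_\tau(x)$ be the first value found, if any, among the $\varphi_{\mathbf M(\tau[n])}(x)$ with $n$ settled by $\tau$.

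Let $g\in G$ and $\tau\subseteq g$. A hypothesis settled by $\tau$ has made all its convergent errors below $|\tau|$. Hence $\psi_\tau\subseteq g$, and so $G\subseteq P(\psi)$.

If $g\in G$ is recursive, then for some $n\ge n_0$ we have both $\mathrm{err}(g,n)=j$ and $\varphi_{\mathbf M(g[n])}=^ag$. Every sufficiently long $\tau\subseteq g$ settles $n$ and covers all arguments where this hypothesis is undefined. Then $\psi_\tau=g$.

Consequently $G\cap Z(\psi)=G\setminus\mathcal R$. This set contains $f$, so it meets $\mathcal U$ by Lemma 6. ∎

We also need the counterpart of Theorem 1. The tree $T$ may now have recursive paths. The learner must therefore handle both kinds of paths of $S$, without knowing whether the current stage will ever end. We choose the schedule so that a stage can end only with a block that confirms every value the learner has already predicted.

**Lemma 8.** *Let $\psi$ be a forecast with $Z(\psi)\cap\mathcal R=\emptyset$. There is a class $\mathcal C\in\mathbf{Fin}$ such that $\mathcal C\in\mathbf{RefBc}_{\mathcal U}$ whenever $\mathcal U$ misses $Z(\psi)$, and $\mathcal C\notin\mathbf{RelBc}^*_{\mathcal U}$ otherwise.*

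*Proof.* Let $T$ be a recursive tree with $[T]=P(\psi)$. Then $Z(\psi)=[T]\setminus\mathcal R$.

If $\sigma$ is among the first $t$ strings, let $\psi_{\sigma,t}$ be the longest initial segment of $\psi_\sigma$ of length at most $t$ whose values are each computed within $t$ steps. For all other $\sigma$ let $\psi_{\sigma,t}=\Lambda$. Let $L_t$ be the finite set consisting of the first $t$ strings and all the $\psi_{\sigma,t}$. Put

$$E_t=\{\rho\in L_t\cap T\mid(\forall\sigma\subseteq\rho)[\psi_{\sigma,t}\subseteq\rho]\}.$$

This is a schedule. Indeed, let $g\in[T]$, and let $\rho$ be the longest initial segment of $g$ in $L_t$. For $\sigma\subseteq\rho$, the string $\psi_{\sigma,t}$ is an initial segment of $g$ in $L_t$, so $\psi_{\sigma,t}\subseteq\rho$. Thus $\rho\in E_t$, and its length tends to infinity with $t$.

Form $\mathcal C=\mathcal C_T$ and $S$ with this schedule. By Lemma 4 it remains to show that $[S]\cap\mathcal R\in\mathbf{Bc}$. A nonempty string in $S$ can be written uniquely and effectively as $\alpha_{e,s}\cdot2\tau$. On this string, output a program that agrees with $\alpha_{e,s}$ below $|\alpha_{e,s}|$ and acts as follows on an argument $y=|\alpha_{e,s}|+x$.

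For $u=0,1,2,\dots$

1. If stage $s$ for $e$ ends at time $u$ with a block extending $\tau$, then compute $f_e(y)$ and return it.
2. Otherwise, if $|\psi_{\sigma,u}|>x$ for some $\sigma\subseteq\tau$, then return $2\psi_{\sigma,u}(x)$ for the shortest such $\sigma$.

EndFor

*Case 1.* The input function is $f_e\in\mathcal C$. Then stage $s$ ends at some time $t$ with a block $\rho\supseteq\tau$. If step 1 applies, the answer is correct. Otherwise step 2 applies at some $u<t$. Since $\rho\in E_t$, we have $\psi_{\sigma,u}\subseteq\psi_{\sigma,t}\subseteq\rho$. So the answer is $2\rho(x)=f_e(y)$. Thus every hypothesis made on a nonempty segment is correct.

*Case 2.* The input function is $\alpha_{e,s}\cdot2h$ with $h\in[T]$ recursive. As $h\notin Z(\psi)$, there is an $m$ with $\psi_{h[m]}=h$. Let $\tau\subseteq h$ be longer than $m$ and longer than the block of stage $s$, if there is one. Then step 1 never applies. Step 2 eventually applies, and it returns $2h(x)$ because $h\in P(\psi)$. Thus almost all hypotheses are correct. ∎

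We can now extend Theorem 2 to all criteria.

**Theorem 9.** *For every mode $\mathbf I$ and every criterion $\mathbf J$, the following are equivalent.*

(1) $\mathcal V\preceq_{\mathbf J}\mathcal U$.

(2) *Every $\mathbf{IJ}$-machine on $\mathcal U$ is an $\mathbf{IJ}$-machine on $\mathcal V$.*

(3) $\mathbf{IJ}_{\mathcal U}\subseteq\mathbf{IJ}_{\mathcal V}$.

(4) $\mathbf{RefJ}_{\mathcal U}\cap\mathbf{Fin}\subseteq\mathbf{RelBc}^*_{\mathcal V}$.

*Proof.* Assume (1). Then $(*)_{\mathbf J}$ holds by Lemma 3, by Lemma 7, or, for $\mathbf{Bc}^*$, by definition. The Transfer Lemma gives (2). Clearly (2) implies (3), and (3) implies (4) by Proposition 1.

Suppose that (1) fails. For $\mathbf J\le\mathbf{Ex}^*$, (4) fails by Theorem 1. For $\mathbf J=\mathbf{Bc}^a$ with $a\in\mathbb N$, it fails by Lemma 8. For $\mathbf J=\mathbf{Bc}^*$, take a recursive tree with a nonrecursive path in $\mathcal V$ and none in $\mathcal U$. Then (4) fails by Lemma 4, since $\mathcal R\in\mathbf{Bc}^*$. ∎

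To compare different modes and criteria, we check that the separations of [10] persist when the smaller type is taken over the largest universe.

**Proposition 3.**

(a) *If $\mathbf J>\mathbf J'$, then $\mathbf{RefJ}_{\mathcal T}\not\subseteq\mathbf J'$.*

(b) *If $(\mathbf J',\mathcal V)\ne(\mathbf{Bc}^*,\mathcal R)$, then $\mathbf{RelEx}_{\mathcal T}\not\subseteq\mathbf{WRefJ}'_{\mathcal V}$ and $\mathbf{WRefEx}_{\mathcal T}\not\subseteq\mathbf{RefJ}'_{\mathcal V}$.*

*Proof.* (a) By Proposition 1 we may assume that $\mathbf J$ immediately follows $\mathbf J'$. Theorems 21 and 27 of [10] give classes of predicates in $\mathbf{RefEx}^{a+1}_{\mathcal R}\setminus\mathbf{Ex}^a$ and in $\mathbf{RefBc}^{a+1}_{\mathcal R}\setminus\mathbf{Bc}^a$. Let the machines constructed there also refute as soon as a value above 1 appears.

The first machine then leaves a total function unrefuted only if it is Zero or extends one of the functions $\varphi_{p(i)}$ of that proof, which have cofinite domain. The second does so only if the function is Zero or differs at no more than $a+1$ arguments from a total function $\varphi_{p(i,s)}$ of that proof. All these functions are recursive, so both machines work on $\mathcal T$.

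In particular, by Proposition 1 there is a class $\mathcal C\in\mathbf{RefBc}_{\mathcal T}\setminus\mathbf{Ex}$. The class of cylinders $\langle x,y\rangle\mapsto f(x)$ with $f\in\mathcal C$ is not in $\mathbf{Ex}^*$ [10, Proposition 8(b)]. It is in $\mathbf{RefBc}_{\mathcal T}$: simulate the machine for $\mathcal C$, and refute in addition when the input is seen not to be a cylinder.

(b) For every $\mathbf M$ and every $\sigma$, some function $\sigma\cdot(h+1)$ with $h\in\mathcal V$ lies outside $\mathbf J'(\mathbf M)$. If $\mathcal V\ne\mathcal R$, take $h$ nonrecursive. If $\mathcal V=\mathcal R$, the contrary would give $\mathcal R\in\mathbf J'$.

Suppose that a $\mathbf{WRefJ}'$-machine on $\mathcal V$ identifies *FINSUP*. Then every string has a proper extension with output $\perp$ and a proper extension with a numerical output. Alternating between these yields a recursive function that is neither identified nor refuted. Together with Proposition 2, this proves the first assertion.

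For the second, consider the class of all $0\text{-ext}(\sigma)$ where $\sigma$ has no value 0. On $\sigma\cdot0^k$ with such a $\sigma$ and $k\ge1$, output a canonical program for $0\text{-ext}(\sigma)$. Otherwise output $\perp$. So the class is in $\mathbf{WRefEx}_{\mathcal T}$. A $\mathbf{RefJ}'$-machine on $\mathcal V$ for this class could not output $\perp$ on a string without zeros. It would therefore identify $h+1$ for all $h\in\mathcal V$, which we have excluded. ∎

The next theorem characterizes all inclusions. It shows that none of the three parameters can compensate for another. The excluded case is trivial, since $\mathbf I'\mathbf{Bc}^*_{\mathcal R}$ contains every subclass of $\mathcal R$.

**Theorem 10.** *Let $(\mathbf J',\mathcal V)\ne(\mathbf{Bc}^*,\mathcal R)$. Then*

$$\mathbf{IJ}_{\mathcal U}\subseteq\mathbf I'\mathbf J'_{\mathcal V}\iff\mathbf I\le\mathbf I',\ \ \mathbf J\le\mathbf J'\ \text{ and }\ \mathcal V\preceq_{\mathbf J}\mathcal U.$$

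*Proof.* Sufficiency. Apply Theorem 9 and then Proposition 1.

Necessity. Since $\mathbf{IJ}_{\mathcal T}\subseteq\mathbf{IJ}_{\mathcal U}$, the first two conditions follow from Propositions 1 and 3. The inclusion also implies condition (4) of Theorem 9, which gives the third. ∎

The second half of Theorem 6 holds for every criterion. Indeed, the sets $Z(\psi)$ and $P\setminus\mathcal R$ are arithmetical, and hence projections of $\Pi^0_1$ classes. So $\mathcal T\preceq_{\mathbf{Ex}}\mathcal U$ implies $\mathcal T\preceq_{\mathbf J}\mathcal U$ for all $\mathbf J$.

The first half does depend on the criterion. Below, an *accumulation point* of a closed set is a non-isolated member of it, recursive or not.

**Definition 8.** A set $A$ is *low for accumulation points* iff every $\Pi^0_1$ class $P\subseteq\{0,1\}^{\mathbb N}$ with an $A$-recursive accumulation point has a recursive accumulation point.

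**Theorem 11.** *For every mode $\mathbf I$, the equality $\mathbf{IJ}_{\mathcal R^A}=\mathbf{IJ}_{\mathcal R}$ holds*

(1) *for $\mathbf J=\mathbf{Ex}^a$, $a\in\mathbb N\cup\{*\}$, iff $A$ is low for isomorphism;*

(2) *for $\mathbf J=\mathbf{Bc}^a$, $a\in\mathbb N$, iff $A$ is low for accumulation points;*

(3) *for $\mathbf J=\mathbf{Bc}^*$, iff $A$ is recursive.*

*Proof.* By Theorem 9, the equality is equivalent to $\mathcal R^A\preceq_{\mathbf J}\mathcal R$. Part (1) follows as in Theorem 6, and (3) follows by considering the $\Pi^0_1$ class $\mathcal T$. We prove (2).

Necessity. Let $T$ be a recursive binary tree. For $\sigma\notin T$ let $\psi_\sigma=\mathrm{Zero}$. For $\sigma\in T$, compute $\psi_\sigma(x)$ by searching for $m>\max(x,|\sigma|)$ and $v\in\{0,1\}$ such that all extensions of $\sigma$ in $T$ of length $m$ have the value $v$ at $x$. Output the first $v$ found.

For $f\in[T]$ we have $\psi_{f[n]}\subseteq f$. By König's lemma, $\psi_{f[n]}$ is total iff $f$ is the only path through $f[n]$. So $Z(\psi)$ is the set of accumulation points of $[T]$, which proves necessity. The argument also shows the familiar fact that isolated paths of $T$ are recursive.

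Sufficiency. Suppose that $Z(\psi)$ has a member $g\le_TA$ but no recursive member. Let $[T]=P(\psi)$ and put

$$P=\{h\in[\widehat T]\mid(\forall\sigma,\beta\in\mathrm{SEG})\,[\widehat\sigma\subseteq h\ \&\ \beta\subseteq\psi_\sigma\ \Rightarrow\ \widehat\beta\subseteq h]\}.$$

This is a $\Pi^0_1$ class of binary sequences. It contains $\widehat g$, which is nonrecursive and hence an accumulation point.

By $(\dagger)$, a recursive member of $P$ has the form $\widehat f$ with $f\in[T]$ recursive. Since $f\notin Z(\psi)$, some $\psi_{f[n]}$ equals $f$. Then $\widehat f$ is the only member of $P$ extending $\widehat{f[n]}$. So $P$ has no recursive accumulation point, and $A$ is not low for accumulation points. ∎

It remains to show that the three conditions differ. A set $A$ is *2-generic* if for every $\Sigma^0_2$ set $W$ of binary strings, some initial segment of $A$ lies in $W$ or has no extension in $W$. Franklin and Solomon [6] proved that 2-generic sets are low for isomorphism. A standard splitting argument gives more.

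**Proposition 4.** *Every 2-generic set is low for accumulation points.*

*Proof.* Let $A$ be 2-generic, let $T$ be a recursive binary tree, and let $\Gamma^A\in[T]$ be nonrecursive, where $\Gamma$ is a Turing functional. It suffices to find a recursive accumulation point of $[T]$.

Write $\Gamma^\tau$ for the string computed from the oracle string $\tau$ in $|\tau|$ steps. Let $W$ contain $\tau$ iff $\Gamma^\tau\notin T$ or no two extensions of $\tau$ have incomparable images. Then $W$ is $\Pi^0_1$. No initial segment of $A$ lies in $W$, because $\Gamma^A$ is a nonrecursive path. So some $\sigma\subseteq A$ has no extension in $W$.

Put $\tau_\Lambda=\sigma$. Given $\tau_\nu$, search for extensions $\tau_{\nu0}$ and $\tau_{\nu1}$ with incomparable images. The map $X\mapsto\bigcup_n\Gamma^{\tau_{X[n]}}$ is a computable injection of $\{0,1\}^{\mathbb N}$ into $[T]$. The image of Zero is a recursive accumulation point. ∎

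Our last construction uses movable markers on a binary tree, in the manner of [11, 5]. A marker that moves forever produces a recursive member of a prescribed $\Pi^0_2$ class, and isolates that member at the same time.

**Theorem 12.** *There is a set that is low for isomorphism but not low for accumulation points.*

*Proof.* All strings and sequences in this proof are binary. We construct a $\Pi^0_1$ class $P$ whose recursive members are isolated, and a nonrecursive $A\in P$ such that every $\Pi^0_2$ class containing $A$ has a recursive member.

This suffices. First, $A$ is an accumulation point of $P$, so it is not low for accumulation points. Second, let $\Gamma^A$ belong to a $\Pi^0_1$ class $P'\subseteq\mathcal T$. Then $\{X\mid\Gamma^X\text{ is total and lies in }P'\}$ is a $\Pi^0_2$ class containing $A$. It has a recursive member, and hence so does $P'$. By [7], $A$ is low for isomorphism.

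Let $W_0,W_1,\dots$ be an effective list of the r.e. sets of strings. Let $G_e$ be the set of sequences with infinitely many initial segments in $W_e$. The $G_e$ are exactly the $\Pi^0_2$ classes of binary sequences. Put

$$H_e=\{\beta\cdot(1-i)\mid i\in\{0,1\},\ \beta\cdot i\subseteq\varphi_e\}.$$

Distinct members of $H_e$ are incomparable. To each string $\nu$ assign the r.e. set

$$B_\nu=\begin{cases}H_{|\nu|}\cup W_{|\nu|-1},&\text{if }\nu\text{ ends in }1;\\ H_{|\nu|},&\text{otherwise.}\end{cases}$$

We define uniformly recursive maps $F_s$ from strings to strings with $F_s(\nu\cdot i)\supseteq F_s(\nu)\cdot i$. Let $F_0$ be the identity. Fix a recursive sequence $\nu_0,\nu_1,\dots$ in which every string occurs infinitely often.

Stage $s$

1. Let $\nu=\nu_s$. Check whether there are a $\beta$ enumerated into $B_\nu$ within $s$ steps and a $\mu\supset\nu$ with $|\mu|\le s$ such that $F_s(\nu)\subset\beta\subseteq F_s(\mu)$.
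2. If so, take the first such $\mu$ and put $F_{s+1}(\nu\cdot\xi)=F_s(\mu\cdot\xi)$ for all $\xi$. We say that $\nu$ *moves*.
3. On all remaining arguments let $F_{s+1}$ agree with $F_s$. Go to stage $s+1$.

End stage $s$

Each stage preserves the condition on $F_s$. Let $P_s$ be the closed set of all $X$ that, for every $n$, extend $F_s(\nu)$ for some $\nu$ of length $n$. Then $P_{s+1}\subseteq P_s$, and $P=\bigcap_sP_s$ is a $\Pi^0_1$ class. Since incomparable strings have incomparable images, we have:

$(\ddagger)$ If $X\in P_s$ extends $F_s(\nu)\cdot i$, then $X$ extends $F_s(\nu\cdot i)$.

Call $\nu$ *stable* if each of its initial segments, including $\nu$ itself, moves only finitely often. In that case $F(\nu)=\lim_sF_s(\nu)$ exists.

**Claim 13.** *Let $\nu$ be stable and let $X\in P$ extend $F(\nu)$. Then $X\ne\varphi_{|\nu|}$, and no initial segment of $X$ longer than $F(\nu)$ belongs to $B_\nu$.*

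*Proof.* Suppose that $X=\varphi_{|\nu|}$, and let $F(\nu)\cdot i\subseteq X$. Then $\beta=F(\nu)\cdot(1-i)$ belongs to $B_\nu$, and $\beta\subseteq F_s(\nu\cdot(1-i))$ for almost all $s$.

Suppose instead that $F(\nu)\subset\beta\subseteq X$ and $\beta\in B_\nu$. Since $X\in P_s$, for almost all $s$ there is a $\mu\supset\nu$ of length $|\beta|$ with $\beta\subseteq F_s(\mu)$.

In either case $\nu$ moves at arbitrarily late stages, contrary to its stability. □

**Claim 14.** *$\Lambda$ is stable. If $\kappa$ is stable, then so is $\kappa\cdot0$. If $\kappa$ is stable and $\kappa\cdot1$ is not, then $G_{|\kappa|}$ has a recursive member, and at most one member of $P$ extends $F(\kappa)\cdot1$.*

*Proof.* Suppose that $\nu$ is not stable, while all its proper initial segments are. From some stage on, $F_s(\nu)$ changes only when $\nu$ moves. Each move extends it through a new member of $B_\nu$. Hence these strings increase to a recursive sequence $X_\nu$ with infinitely many initial segments in $B_\nu$. At most one of them lies in $H_{|\nu|}$. So $\nu$ has the form $\kappa\cdot1$, and $X_\nu\in G_{|\kappa|}$.

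By $(\ddagger)$, a member of $P$ extending $F(\kappa)\cdot1$ extends $F_s(\nu)$ for almost all $s$. It therefore equals $X_\nu$. □

Let $X=\varphi_e$ be a recursive member of $P$. It extends $F(\Lambda)$. By Claim 13, it extends $F(\kappa)$ for no stable $\kappa$ of length at least $e$. So there is a longest stable $\kappa$ with $F(\kappa)\subseteq X$. Let $F(\kappa)\cdot i\subseteq X$. By $(\ddagger)$ and the maximality of $\kappa$, the string $\kappa\cdot i$ is not stable. By Claim 14, $i=1$ and $X$ is isolated.

Finally, put $\kappa_0=\Lambda$. Let $\kappa_{e+1}=\kappa_e\cdot1$ if this string is stable, and $\kappa_{e+1}=\kappa_e\cdot0$ otherwise. All $\kappa_e$ are stable by Claim 14. Let $A=\bigcup_eF(\kappa_e)$. Each $F(\kappa_e)$ has an extension in almost every $P_s$, and hence in every $P_s$. As the $P_s$ are closed, $A\in P$. By Claim 13, $A$ is nonrecursive.

Suppose that $A\in G_e$. If $\kappa_e\cdot1$ were stable, then $A$ would extend $F(\kappa_e\cdot1)$. Since $W_e\subseteq B_{\kappa_e\cdot1}$, this would contradict Claim 13. So $\kappa_e\cdot1$ is not stable, and $G_e$ has a recursive member by Claim 14. ∎

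**Corollary 15.** *The following inclusions hold and are proper:*

$$\{A\mid A\text{ recursive}\}\subset\{A\mid A\text{ low for accumulation points}\}\subset\{A\mid A\text{ low for isomorphism}\}.$$

*In particular, the relations $\preceq_{\mathbf{Ex}}$, $\preceq_{\mathbf{Bc}}$ and $\preceq_{\mathbf{Bc}^*}$ are pairwise different.*

*Proof.* The first inclusion is trivial. The second follows from Theorems 9 and 11, since $\preceq_{\mathbf{Bc}}$ implies $\preceq_{\mathbf{Ex}}$. Proposition 4 and Theorem 12 show that they are proper. ∎

For the set $A$ of Theorem 12, every refuting $\mathbf{Ex}^a$-machine in the sense of [10] already refutes all nonrecursive functions computable from $A$. Yet some class in $\mathbf{RefBc}_{\mathcal R}\cap\mathbf{Fin}$ is learned by no machine that refutes all these functions, in any of the three modes and under any of the criteria considered here.

## References

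[1] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[2] W. Calvert, J. N. Y. Franklin, and D. Turetsky. Structural highness notions. *Journal of Symbolic Logic*, 88, 2023. Numbering as in arXiv:2109.07619.

[3] J. Case, S. Jain, and S. Ngo Manguelle. Refinements of inductive inference by Popperian and reliable machines. *Kybernetika*, 30:23–52, 1994.

[4] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[5] D. Cenzer, R. Downey, C. Jockusch, and R. Shore. Countable thin $\Pi^0_1$ classes. *Annals of Pure and Applied Logic*, 59:79–139, 1993.

[6] J. N. Y. Franklin and R. Solomon. Degrees that are low for isomorphism. *Computability*, 3:73–89, 2014.

[7] J. N. Y. Franklin and D. Turetsky. Taking the path computably travelled. *Journal of Logic and Computation*, 29, 2019. Numbering as in arXiv:1905.12199.

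[8] R. Freivalds, E. Kinber, and C. H. Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.

[9] J. Grabowski. Starke Erkennung. In *Strukturerkennung diskreter kybernetischer Systeme, Teil I*, pages 168–184. Seminarbericht 82, Humboldt University of Berlin, 1986. Quoted after [10].

[10] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. Refutable inductive inference of recursive functions. Technical Report SIIM-TR-A-01-06, Medizinische Universität zu Lübeck, 2001.

[11] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

[12] E. Kinber and T. Zeugmann. One-sided error probabilistic inductive inference and reliable frequency identification. *Information and Computation*, 92:253–284, 1991.

[13] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

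[14] Y. Mukouchi and S. Arikawa. Towards a mathematical theory of machine discovery from facts. *Theoretical Computer Science*, 137:53–84, 1995.

[15] P. Odifreddi. *Classical Recursion Theory*. North-Holland, 1989.

[16] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[17] S. G. Simpson. An extension of the recursively enumerable Turing degrees. *Journal of the London Mathematical Society*, 75:287–297, 2007.

[18] T. Zeugmann and S. Zilles. Learning recursive functions: A survey. *Theoretical Computer Science*, 397:4–56, 2008.
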